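# Learnability and Recursive Models of Decision Making under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which theories of choice under uncertainty can be learned by an analyst who does not know how the agent expects uncertainty to resolve. Such an analyst needs a theory that is *recursive*: evaluating an act in stages, by preferences from the theory, must yield another preference from the theory. We show that for recursive theories learnability implies the independence axiom. If the theory contains one strictly monotone two-state preference, then it is learnable with three or more states if and only if all of its members maximize expected utility with a common utility function. It is learnable with two states if and only if its members satisfy C-Independence in a common utility scale. No functional form, convexity or differentiability is assumed. We also classify all recursive theories that satisfy C-Independence. Apart from one trivial theory, their VC dimension is linear in the number of states, exponential, or infinite.

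## 1 Introduction

We investigate whether learnability can take the place of the independence axiom. Basu and Echenique [2018, 2020] study the VC dimension, and hence the PAC learnability, of three models of choice under uncertainty. The dimension is linear in the number of states for expected utility and exponential for Choquet expected utility. For max-min expected utility it is finite with two states and infinite with three. Their upper bounds are derived from independence axioms. We are interested in the converse: what must the axioms of a theory be, if the theory is learnable?

The question is empty unless a theory is more than an arbitrary set of preferences, since every finite set is learnable. We impose one closure condition. Suppose that the agent expects to receive a signal before the state is revealed. She computes the certainty equivalent of an act after each signal, and then evaluates the resulting list of certainty equivalents. The analyst sees only how she ranks acts, and does not know what signals she has in mind. If he is prepared to attribute his theory to her at each stage, then he must also allow for the compound preference. We call a theory *recursive* if it contains all such compounds.

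Evaluation in stages underlies the models of Kreps and Porteus [1978], Segal [1987], Epstein and Schneider [2003] and Klibanoff et al. [2005]. Expected utility and max-min are recursive theories, and every collection of preferences generates one.

Our first result concerns recursive theories that are *responsive*, meaning that they contain at least one strictly monotone preference over two-state acts. With three or more states, such a theory is learnable only if it is an expected utility theory. The utility function and the additive beliefs are both obtained from the finiteness of the VC dimension. With two states, learnability is equivalent to C-Independence, the weak form of independence that max-min satisfies. So the contrast that Basu and Echenique find between two and three states is exactly the contrast between these two axioms.

Our second result drops responsiveness and assumes C-Independence, which is common to all three of their models. The only new learnable theories are *ordinal*: they evaluate every act at one of its own payoffs, such as the worst or the median. Table 1 collects the results.

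| Recursive theory | Two states | $n\ge3$ states |
|---|---|---|
| Expected utility with a common utility | $1$ | $n-1$ |
| Responsive, C-Independent in some scale, not expected utility | $\le2$ | $+\infty$ |
| Any other responsive theory | $+\infty$ | $+\infty$ |
| Worst payoff on an event, or best payoff on an event | $1$ | $n-1$ |
| Any other ordinal theory | $\le2$ | of order $2^n/\sqrt n$ |

*Table 1: VC dimensions. The trivial theory, in which the agent is sure of the state, is omitted.*

One response to the unlearnability of max-min is to restrict the sets of priors. Our results show how little room there is to do so while keeping the theory recursive. A single ambiguity averse preference that is not ordinal generates an unlearnable theory. This holds however slight the ambiguity is, and even if the analyst knows that preference exactly.

Earlier work on learning preferences goes from structure to learnability. Besides Basu and Echenique, see Chase and Prasad [2019] on discounting, and Chambers et al. [2021], who use VC dimension to obtain rates for recovering preferences. We know of no earlier result that derives an independence axiom from learnability. Our closure condition is close to the sequential consistency of Sarin and Wakker [1998]. Recursion is known to yield expected utility when combined with symmetry or law invariance [Kolmogorov, 1930, Nagumo, 1930, Kupper and Schachermayer, 2009]. We assume neither. The two-state representation that we obtain is the dual bilinear model, which Luce and Narens [1985] derive from an assumption of homogeneity. Here homogeneity is a conclusion.

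Several ideas in the proofs have precedents. The alternative between unconstrained behavior and a hidden addition is familiar from Elekes and Rónyai [2000], and Step 2 of Lemma 9 adapts the argument of Eckmann and Hilton [1962]. The ordinal case rests on elementary facts from the classification of Boolean functions by Post [1941], which Dalmau [1999] applied to learning. Proposition 4 is in the spirit of Leshno et al. [1993].

## 2 Model

### 2.1 Preliminaries

With $n$ states, an *act* is a vector $x\in\mathbb R^n$. A real number also denotes the corresponding constant act, and $\mathbf 1_E$ is the indicator of the event $E$. Functions of one variable are applied to acts state by state.

We consider preferences that are complete, transitive, continuous and weakly monotone, and that strictly prefer larger constants to smaller ones. Such a preference is represented by its *certainty equivalent*: a continuous, nondecreasing function $I:\mathbb R^n\to\mathbb R$ with $I(c,\dots,c)=c$. We identify the preference with $I$. Note that $\min x\le I(x)\le\max x$. A *model* is a set of certainty equivalents on the same $\mathbb R^n$.

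### 2.2 Learning

A model $\mathcal P$ *shatters* the pairs of acts $(x^1,y^1),\dots,(x^k,y^k)$ if for every $S\subseteq\{1,\dots,k\}$ there is $I\in\mathcal P$ with
$$I(x^i)\ge I(y^i)\iff i\in S.$$
Its *VC dimension* $VC(\mathcal P)$ is the supremum of the lengths of shattered lists.

We call $\mathcal P$ *learnable* if $VC(\mathcal P)<\infty$. Subject to a measurability condition, this is equivalent to PAC learnability from independently drawn binary choices; see Blumer et al. [1989] and Basu and Echenique [2018, Theorem 1 and Section 4.1].

### 2.3 Recursive decisions under uncertainty

A *theory* is a sequence $\mathcal F=(\mathcal F_n)_{n\ge1}$, where $\mathcal F_n$ is a model with $n$ states.

**Definition 1.** *A theory $\mathcal F$ is recursive if*

1. *$\mathcal F_n$ contains the projections $x\mapsto x_\omega$;*
2. *whenever $I\in\mathcal F_m$ and $f_1,\dots,f_m\in\mathcal F_n$, the function $x\mapsto I(f_1(x),\dots,f_m(x))$ belongs to $\mathcal F_n$.*

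*It is responsive if some $M\in\mathcal F_2$ is strictly increasing in each argument.*

The first condition allows the agent to be sure of the state. In the second, $I$ is her preference over bets on a signal with $m$ values, and $f_j$ is her preference after signal $j$. In algebraic language, a recursive theory is a clone.

A *utility scale* is a continuous, strictly increasing function $u:\mathbb R\to\mathbb R$. We use two axioms, each stated in its functional form.

1. (*Independence in the scale $u$*) For every member $I$ of $\mathcal F$ there is a probability vector $p$ with $u(I(x))=p\cdot u(x)$ for all $x$.

2. (*C-Independence in the scale $u$*) For every member $I$ of $\mathcal F$ there is a certainty equivalent $J$ with $u(I(x))=J(u(x))$ for all $x$, and
$$J(\alpha y+\beta)=\alpha J(y)+\beta\qquad\text{for all }y,\ \alpha>0,\ \beta\in\mathbb R.$$

When $u$ is the identity, these are equivalent to the axioms of the same names in Basu and Echenique [2018]; see Gilboa and Schmeidler [1989]. In that case we do not mention the scale.

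Finally, $I$ is *ordinal* if it satisfies C-Independence and $I(\mathbf 1_E)\in\{0,1\}$ for every event $E$. These are the Choquet integrals with respect to $\{0,1\}$-valued capacities (see (6) below). A *minimum* is a function $x\mapsto\min_{\omega\in E}x_\omega$ with $E\neq\emptyset$. A *maximum* is defined in the same way.

## 3 Main results

**Theorem 1.** *Let $\mathcal F$ be a recursive and responsive theory.*

1. *Let $n\ge3$. Then $\mathcal F_n$ is learnable if and only if $\mathcal F$ satisfies Independence in some utility scale. In that case $VC(\mathcal F_m)=m-1$ for every $m$.*
2. *$\mathcal F_2$ is learnable if and only if $\mathcal F$ satisfies C-Independence in some utility scale. In that case $VC(\mathcal F_2)\le2$.*

The proof is in Section 4.3. The idea is that, in a learnable theory, the certainty equivalents of finitely many acts determine that of any further act. If this dependence involves two or more of the acts, it defines an addition of payoffs that every preference must respect. If it involves only one, it is a symmetry of the payoff scale. A symmetry can carry any two payoffs to any other two, but it cannot fix two payoffs and move a third. This is why the threshold lies between two and three states.

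Theorem 1 is not only about ambiguity. Take two strictly monotone expected utility preferences whose utilities are not affine transformations of one another, as in the smooth ambiguity model. By Lemma 8 below they have no common scale in which both satisfy Independence. So the recursive theory that they generate is not learnable with three states.

**Theorem 2.** *Let $\mathcal F$ be a recursive theory that satisfies C-Independence, and let $n\ge3$.*

1. *If $\mathcal F$ consists of projections, then $VC(\mathcal F_n)=\lfloor\log_2n\rfloor$.*
2. *If case 1 does not apply, and the members of $\mathcal F$ are all linear, all minima, or all maxima, then $VC(\mathcal F_n)=n-1$.*
3. *If cases 1 and 2 do not apply, and all members of $\mathcal F$ are ordinal, then*
$$\binom{n-2}{\lfloor (n-2)/2\rfloor}\le VC(\mathcal F_n)\le(\log_23)\binom n{\lfloor n/2\rfloor}.$$
4. *In every other case, $VC(\mathcal F_n)=+\infty$.*

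In particular, no such theory has a VC dimension that grows quadratically, or at any other rate strictly between the linear and exponential ones.

**Corollary 3.** *A recursive theory of max-min preferences is learnable with three states if and only if either every member has a single prior, or every member is a minimum.*

A recursive theory allows any finite number of stages. Our last result shows that, if the agent may also take ordinary expectations, three stages already destroy learnability, and only one of them need be nonlinear.

**Proposition 4.** *Let $I$ be a nonlinear certainty equivalent on $\mathbb R^m$. Consider the model with three states formed by all finite sums*
$$x\mapsto\sum_s\lambda_s\,I(p^{s,1}\cdot x,\dots,p^{s,m}\cdot x),$$
*where $\lambda$ and the $p^{s,j}$ are probability vectors. This model is not learnable.*

We do not classify recursive theories that are neither responsive nor C-Independent.

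## 4 Proofs

### 4.1 Results used in the proofs

We rely on four published theorems.

**(A)** [Aczél, 1948; Aczél and Dhombres, 1989, p. 296.] Let $K$ be an interval. Let $M:K^2\to K$ be continuous and strictly increasing in each argument, with $M(t,t)=t$. Suppose that $M$ is *bisymmetric*:
$$M(M(y_1,y_2),M(y_3,y_4))=M(M(y_1,y_3),M(y_2,y_4)).$$
Then there are $\lambda\in(0,1)$ and a continuous, strictly increasing $v:K\to\mathbb R$ with
$$v(M(s,t))=\lambda v(s)+(1-\lambda)v(t).\tag{1}$$

**(N)** [Narens, 1981; see also Alper, 1987.] Let $\Gamma$ be a group of increasing homeomorphisms of $\mathbb R$. Suppose that, whenever $a<b$ and $a'<b'$, exactly one element of $\Gamma$ sends $a$ to $a'$ and $b$ to $b'$. Then there is an increasing homeomorphism $w$ of $\mathbb R$ such that $w\Gamma w^{-1}$ is the group of all increasing affine maps.

**(S)** [Sierpiński, 1918.] If a compact interval is a countable union of pairwise disjoint closed sets, then only one of them is nonempty.

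**(H)** [Hansel, 1966.] There are at most $3^{\binom n{\lfloor n/2\rfloor}}$ monotone Boolean functions of $n$ variables.

We also use a standard upper bound on VC dimension [Wenocur and Dudley, 1981].

**(D)** Suppose that each pair of acts $z$ has an affine function $\ell_z$ on $\mathbb R^d$, and that each preference in $\mathcal P$ has the form $\{z:\ell_z(\theta)\ge0\}$ for some $\theta$. Then $VC(\mathcal P)\le d$.

Indeed, given $d+1$ pairs, some nontrivial combination $\sum_i\gamma_i\ell_{z_i}$ is a constant $\kappa$. After a change of sign, either $\kappa<0$, or $\kappa=0$ and some $\gamma_i<0$. The set $S=\{i:\gamma_i\ge0\}$ is then not realized.

Our lower bounds come from the following notion. Given a model $\mathcal P$ and acts $x^1,\dots,x^k$, let
$$A(x^1,\dots,x^k)=\operatorname{cl}\{(f(x^1),\dots,f(x^k)):f\in\mathcal P\}.$$
This is a compact subset of $\mathbb R^k$. We call the list of acts *free* if the set has an interior point $r$. In that case, every open orthant with vertex $r$ contains a point $(f(x^1),\dots,f(x^k))$ with $f\in\mathcal P$. So the pairs $(x^i,r_i)$ are shattered, and
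$$\text{a free list has length at most }VC(\mathcal P).\tag{2}$$

### 4.2 Technical lemmas

In Lemmas 5–9, $\mathcal F$ is recursive and responsive, and $M$ is as in Definition 1. For acts in $\mathbb R^n$, the set $A(x^1,\dots,x^k)$ refers to the model $\mathcal F_n$.

Each $I\in\mathcal F_m$ operates on points $b^1,\dots,b^m\in\mathbb R^k$ coordinate by coordinate:
$$I(b^1,\dots,b^m)_i=I(b^1_i,\dots,b^m_i).$$
A subset of $\mathbb R^k$ is *stable* if it is closed under all these operations. Intervals are stable. By recursiveness and continuity, so are the sets $A(x^1,\dots,x^k)$.

A *morphism* is a continuous real function $h$ on a stable set such that
$$h(I(b^1,\dots,b^m))=I(h(b^1),\dots,h(b^m))$$
for every member $I$ of $\mathcal F$. Constant functions are morphisms.

Define $G_j\in\mathcal F_2$ by $G_0(s,t)=t$ and $G_{j+1}(s,t)=M(s,G_j(s,t))$.

**Lemma 5.**

1. *$G_j(s,t)$ is strictly increasing in $t$, and $G_j(s,t)\to s$ as $j\to\infty$.*
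2. *If $s<t$, then $\{f(s,t):f\in\mathcal F_2\}$ is dense in $[s,t]$. Hence a closed stable set that contains two points differing in only one coordinate contains the segment between them.*
3. *Two morphisms on an interval that agree at two points are equal. In particular, a morphism on an interval is either constant or injective.*

*Proof.* Strict monotonicity in part 1 follows by induction. The sequence $G_j(s,t)$ moves monotonically toward $s$. Its limit $r$ satisfies $M(s,r)=r=M(r,r)$, so $r=s$.

For part 2, the closure of the set contains $s$ and $t$ and is closed under $M$. If it had a gap with endpoints $r<r'$, then $M(r,r')$ would lie in the gap.

For part 3, suppose that $h$ and $h'$ agree at $s<t$. By part 2 they agree on $[s,t]$. Fix $o\in(s,t)$ and let $r$ be any point of the domain. For large $j$ we have $G_j(o,r)\in(s,t)$. Therefore $G_j(h(o),h(r))=G_j(h(o),h'(r))$, and so $h(r)=h'(r)$. The last assertion follows by taking $h'$ constant. ∎

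By part 2, $A(x)=[\min x,\max x]$. So a single nonconstant act is free.

**Lemma 6.** *Let $x^1,\dots,x^k$ be free, and put $B=A(x^1,\dots,x^k)$. If $x^1,\dots,x^k,x$ is not free, then $A(x^1,\dots,x^k,x)$ is the graph of a morphism $h_x$ on $B$. Moreover, $h_x(B)=[\min x,\max x]$.*

*Proof.* Write $A=A(x^1,\dots,x^k,x)$. By compactness, $A$ projects onto $B$ and onto $A(x)$.

Suppose that $(b,s),(b,t)\in A$ with $s<t$. For each $c\in\operatorname{int}B$, choose $r$ with $(c,r)\in A$. Then $A$ contains the two distinct points
$$(M(c,b),M(r,s))\quad\text{and}\quad(M(c,b),M(r,t)),$$
and by Lemma 5 it contains the segment between them.

The map $c\mapsto M(c,b)$ is open, because it is continuous and strictly increasing in each coordinate separately. So a nonempty open set is covered by the countably many closed sets
$$\{d:\{d\}\times[\rho,\rho']\subseteq A\},\qquad\rho<\rho'\text{ rational}.$$
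By Baire's theorem one of them has an interior point. Then so does $A$, a contradiction.

Thus $A$ is the graph of a function on $B$. The function is continuous because $A$ is compact, and it is a morphism because $A$ is stable. ∎

We say that coordinate $i$ is *active* for a morphism $h$ on $B$ if $h$ takes different values at two points of $B$ that differ only in coordinate $i$.

**Lemma 7.** *Let $B\subseteq\mathbb R^k$ be compact and stable, with nonempty interior. Let $h$ be a nonconstant morphism on $B$.*

1. *If $i$ is active, then $h(d)\ne h(d')$ for all distinct $d,d'\in B$ that differ only in coordinate $i$.*
2. *Some coordinate is active. If $i$ is the only one, then $h(b)=h(b')$ for all $b,b'\in B$ with $b_i=b'_i$.*

*Proof.* For part 1, let $b,b'$ witness that $i$ is active, and suppose that $h(d)=h(d')$. The points $M(b,d)$, $M(b,d')$ and $M(b',d)$ lie on one line parallel to axis $i$. By Lemma 5 this line meets $B$ in a segment. On that segment $h$, as a function of coordinate $i$, is a morphism on an interval. It takes the same value at the first two points, which are distinct, and a different value at the third. This contradicts part 3 of Lemma 5.

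For part 2, let $b,b'\in B$ agree in all active coordinates. It suffices to show that $h(b)=h(b')$. Take an open box $Q\subseteq B$ and a point $q\in Q$. For large $j$, the points $G_j(q,b)$ and $G_j(q,b')$ lie in $Q$. They agree in all active coordinates. Changing the other coordinates one at a time within $Q$ shows that $h$ has the same value at both. So $G_j(h(q),h(b))=G_j(h(q),h(b'))$, and $h(b)=h(b')$. ∎

A *chart* is a continuous, strictly increasing function $v$ on an open interval that satisfies (1) there for some $\lambda\in(0,1)$.

**Lemma 8.** *Two charts on the same interval are affine transformations of one another.*

*Proof.* If $v$ and $v'$ are charts, then $\varphi=v'\circ v^{-1}$ satisfies
$$\varphi(\lambda s+(1-\lambda)t)=\lambda'\varphi(s)+(1-\lambda')\varphi(t)$$
on an open interval. Fix $s$. Every $r$ near $s$ has the form $\lambda s+(1-\lambda)t$. So for small $\delta$,
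$$\varphi(r+\lambda\delta)-\varphi(r)=\lambda'\bigl(\varphi(s+\delta)-\varphi(s)\bigr).$$
Near $s$, the increments of $\varphi$ therefore do not depend on the base point $r$. Since $\varphi$ is continuous, it is affine near $s$. A locally affine function on an interval is affine. ∎

The next lemma is the source of additivity.

**Lemma 9.** *Let $B$ and $h$ be as in Lemma 7, and suppose that $h$ has at least two active coordinates. Let $H$ be the interior of the interval $h(B)$. Then there is a continuous, strictly increasing $u:H\to\mathbb R$ such that every $I\in\mathcal F_m$ satisfies $u(I(x))=p\cdot u(x)$ on $H^m$, for some probability vector $p$.*

*Proof.* Let coordinates 1 and 2 be active, and put $U=\operatorname{int}B$. The set $h(B)$ is compact and stable, so it is indeed an interval $[h_-,h_+]$. For $b\in B$, the maps $c\mapsto M(c,b)$ and $c\mapsto G_j(b,c)$ are open, so they send $U$ into $U$.

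We first note that $H\subseteq h(U)$. Fix $q\in U$. The set $h(U)$ contains $h(G_j(b,q))=G_j(h(b),h(q))$ for every $b\in B$. By the intermediate value theorem, it contains all numbers between $G_j(h_-,h(q))$ and $G_j(h_+,h(q))$. These converge to $h_-$ and $h_+$.

*Step 1: a local addition.* Let $q\in U$ and $o=h(q)$. Write $q[s,t]$ for $q$ with its first two coordinates replaced by $s$ and $t$. By Lemma 7, the maps $s\mapsto h(q[s,q_2])$ and $t\mapsto h(q[q_1,t])$ are homeomorphisms from neighborhoods of $q_1$ and $q_2$ onto neighborhoods of $o$. We may therefore define an operation $\oplus_q$, for arguments near $o$, by
$$h(q[s,q_2])\oplus_q h(q[q_1,t])=h(q[s,t]).$$
It is continuous and injective in each argument, and $y\oplus_qo=o\oplus_qy=y$.

Let $I\in\mathcal F_m$ and $q^1,\dots,q^m\in U$, and suppose that $q=I(q^1,\dots,q^m)$ lies in $U$. For $y_j$ and $z_j$ near $h(q^j)$,
$$I(y_1\oplus_{q^1}z_1,\dots,y_m\oplus_{q^m}z_m)=I(y)\oplus_qI(z).\tag{3}$$
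To see this, write $y_j=h(q^j[s_j,q^j_2])$ and $z_j=h(q^j[q^j_1,t_j])$. Since $h$ is a morphism, $I(y)=h(q[I(s),q_2])$ and $I(z)=h(q[q_1,I(t)])$. For the same reason, the left side of (3) equals $h(q[I(s),I(t)])$.

*Step 2: local bisymmetry.* Fix $q\in U$, and write $o=h(q)$ and $\oplus=\oplus_q$. All identities in this step hold for arguments sufficiently near $o$. Taking $I=M$ and $q^1=q^2=q$ in (3) gives
$$M(y\oplus z,\,y'\oplus z')=M(y,y')\oplus M(z,z').\tag{4}$$
Let $\alpha y=M(y,o)$ and $\beta y=M(o,y)$. These maps are local homeomorphisms that fix $o$. Setting two of the arguments in (4) equal to $o$, we obtain
$$M(y,z)=\alpha y\oplus\beta z,\qquad\alpha(y\oplus z)=\alpha y\oplus\alpha z,\qquad\beta(y\oplus z)=\beta y\oplus\beta z.\tag{5}$$
Substituting (5) into (4) yields
$$(\alpha y\oplus\alpha z)\oplus(\beta y'\oplus\beta z')=(\alpha y\oplus\beta y')\oplus(\alpha z\oplus\beta z').$$
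The four terms range independently over a neighborhood of $o$, so $\oplus$ is bisymmetric near $o$.

Next, $y=M(y,y)=\alpha y\oplus\beta y$. Applying $\alpha$ to this identity gives $\alpha y=\alpha\alpha y\oplus\alpha\beta y$. Evaluating it at $\alpha y$ gives $\alpha y=\alpha\alpha y\oplus\beta\alpha y$. By injectivity, $\alpha\beta=\beta\alpha$. Hence
$$M(M(y_1,y_2),M(y_3,y_4))=(\alpha\alpha y_1\oplus\alpha\beta y_2)\oplus(\beta\alpha y_3\oplus\beta\beta y_4)$$
is symmetric in $y_2$ and $y_3$. By (A), there is a chart around $o$.

*Step 3: the utility.* Every point of $H$ now has a chart around it. Cover $H$ by a chain of chart intervals in which only consecutive intervals overlap. By Lemma 8, we can rescale the charts one after another so that they agree on the overlaps. This gives a continuous, strictly increasing $u$ on $H$ that is a chart near every point.

For the rest of the proof we measure payoffs in the scale $u$, and identify $H$ with $u(H)$. Near $o=h(q)\in H$ we then have $M(y,z)=\lambda y+(1-\lambda)z$ for some $\lambda$, and so $M(y,z)=\alpha y+\beta z-o$. Comparing with (5),
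$$y\oplus_qz=y+z-o\qquad\text{for }y,z\text{ near }o.$$

*Step 4: linearity.* Given $I\in\mathcal F_m$, let $I'(y_0,\dots,y_m)=M(y_0,I(y_1,\dots,y_m))$. Let $y\in H^{m+1}$, and choose $q^j\in U$ with $h(q^j)=y_j$. The point $I'(q^0,\dots,q^m)$ lies in $U$, so (3) applies to $I'$. By Step 3 it says that, for all small vectors $\delta$ and $\delta'$,
$$I'(y+\delta+\delta')=I'(y+\delta)+I'(y+\delta')-I'(y).$$
By continuity, $I'$ is affine near $y$. It is therefore affine on the convex set $H^{m+1}$.

The case $m=1$ shows that $M$ is affine on $H^2$. Its coefficients are positive, so $I$ is affine on $H^m$. Since $I$ is nondecreasing and fixes constants, it is the expectation under a probability vector. ∎

The last lemma is a standard type of fact about invariant spaces of functions. It is used for Theorem 2 and Proposition 4.

**Lemma 10.** *Let $V$ be a finite-dimensional space of continuous functions on a compact interval. If $V$ is closed under precomposition with the increasing affine maps of the interval into itself, then $V$ consists of polynomials.*

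*Proof.* Take the interval to be $[0,1]$. Let $\varphi\in V$ and $\alpha\in(0,1)$, and let $\rho$ be a smooth probability density with support in $(0,1-\alpha)$. The function $c\mapsto\int\varphi(\alpha c+\beta)\rho(\beta)\,d\beta$ is smooth and belongs to $V$. It tends uniformly to $\varphi$ as $\alpha\to1$. So the smooth members of $V$ form a dense subspace, which must be all of $V$.

Let $T\varphi(c)=\varphi(c/2)$ and $L_j\varphi=\varphi^{(j)}(0)$. Then $L_jT=2^{-j}L_j$. Since $T$ has finitely many eigenvalues on $V$, some $L_j$ vanishes on $V$. Applying it to $c\mapsto\varphi((1-\beta)c+\beta)$ gives $\varphi^{(j)}(\beta)=0$ for every $\beta\in[0,1)$. ∎

### 4.3 Proof of Theorem 1

#### 4.3.1 Proof of part 1

Suppose that $\mathcal F$ satisfies Independence in the scale $u$. Comparisons are decided by the sign of $p\cdot(u(x)-u(y))$, so $VC(\mathcal F_m)\le m-1$ by (D).

For the lower bound, consider the closure of the set of priors that occur in $\mathcal F_m$. It contains the vertices of the simplex, and it is closed under averaging with the weights of $M$. The gap argument of Lemma 5 shows that it is convex, so it is the whole simplex. The acts $\mathbf 1_{\{1\}},\dots,\mathbf 1_{\{m-1\}}$ are then free, and (2) gives $VC(\mathcal F_m)\ge m-1$.

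Conversely, suppose that $\mathcal F_n$ is learnable. Then so is $\mathcal F_3$, because each of its members yields a member of $\mathcal F_n$ that ignores the other states. Fix $a<b$, and consider the acts
$$x(c)=(a,b,c),\qquad c\in(a,b).$$
By (2) there is a longest free list $x(c_1),\dots,x(c_k)$ of such acts. Let $B=A(x(c_1),\dots,x(c_k))$. Choose $c\in(a,b)$ different from all the $c_i$. Lemma 6 gives a morphism $h=h_{x(c)}$ on $B$ with range $[a,b]$.

We claim that $h$ has at least two active coordinates. Otherwise, by Lemma 7, it has exactly one, say $i$. The projection on the third state shows that
$$\gamma=(c_1,\dots,c_k)\in B\quad\text{and}\quad h(\gamma)=c.$$
By Lemma 5 there are $f_j\in\mathcal F_2$ with $f_j(a,b)\to c_i$. Regard them as members of $\mathcal F_3$ that ignore the third state. In the limit they show that
$$\gamma'=(c_i,\dots,c_i)\in B\quad\text{and}\quad h(\gamma')=c_i.$$
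Since $\gamma_i=\gamma'_i$, Lemma 7 gives $c=c_i$. This contradiction proves the claim.

Lemma 9 now provides a utility on $(a,b)$ in which every member of $\mathcal F$ is an expectation. Apply this to the intervals $(-j,j)$, $j\ge2$, and normalize each utility by $u(0)=0$ and $u(1)=1$. The utilities are charts, so by Lemma 8 they extend one another. The probability vector of a given member of $\mathcal F$ is the same for all $j$, since a linear function is determined by its values on an open set. Thus $\mathcal F$ satisfies Independence in the resulting scale. ∎

#### 4.3.2 Proof of part 2

Suppose that $\mathcal F$ satisfies C-Independence in the scale $u$. With two states, the function $J$ has the form
$$J(y)=y_2+\theta_1(y_1-y_2)^+-\theta_2(y_2-y_1)^+.$$
This is affine in $\theta$, so $VC(\mathcal F_2)\le2$ by (D).

Conversely, suppose that $\mathcal F_2$ is learnable.

*Step 1: all compact intervals are isomorphic.* Let $\mathcal D=\{(a,b)\in\mathbb R^2:a<b\}$. For $x=(a,b)$ and $x'=(a',b')$ in $\mathcal D$, write $x\approx x'$ if some morphism on $[a,b]$ sends $a$ to $a'$ and $b$ to $b'$. By Lemma 5, this morphism is unique and is an increasing homeomorphism onto $[a',b']$. So $\approx$ is an equivalence relation. The following are equivalent:

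(i) $x\approx x'$;

(ii) no $f,g\in\mathcal F_2$ satisfy $f(x)<g(x)$ and $f(x')>g(x')$;

(iii) the list $x,x'$ is not free.

Indeed, the morphism in (i) is increasing and sends $f(x)$ to $f(x')$, which gives (ii). A dense subset of a nonempty open set in the plane contains two oppositely ordered points, so (ii) implies (iii). Lemma 6 with $k=1$ shows that (iii) implies (i). By (ii), the equivalence classes are closed in $\mathcal D$.

We show that there are countably many classes. Take a longest free list $x^1,\dots,x^k$ in $\mathcal D$. Let $x=(a,b)\in\mathcal D$, with morphism $h_x$.

If $i$ is the only active coordinate of $h_x$, then by Lemma 7 the set $A(x^i,x)$ is the graph of a function. It has empty interior, so $x\approx x^i$.

If $h_x$ has two or more active coordinates, Lemma 9 gives a utility on the open interval from $a$ to $b$. Maps that are affine in this utility are morphisms, so all pairs inside the interval are equivalent to one another. Since classes are closed, they are equivalent to $x$. In particular, $x$ is equivalent to a pair of rationals.

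Applying (S) to the segment between any two points of $\mathcal D$, we conclude that there is only one class.

*Step 2: a theory with a global symmetry.* The morphisms of Step 1 need not extend to the whole line, so we pass to an auxiliary theory in which they do. Let $\sigma$ be the increasing morphism from $[-2,2]$ onto $[-1,1]$. Extend it to a homeomorphism of $\mathbb R$ by setting $\sigma(t)=t-1$ for $t\ge2$ and $\sigma(t)=t+1$ for $t\le-2$.

For $I\in\mathcal F_m$ define
$$\hat I(x)=\sigma^{-j}\bigl(I(\sigma^jx)\bigr),$$
where $j\ge0$ is any integer with $\sigma^jx\in[-2,2]^m$. All large $j$ qualify, and the value does not depend on $j$ because $\sigma$ is a morphism on $[-2,2]$.

The map $I\mapsto\hat I$ preserves projections, composition and strict monotonicity. So the functions $\hat I$ form a recursive and responsive theory $\hat{\mathcal F}$, which agrees with $\mathcal F$ on $[-2,2]$. For $\hat{\mathcal F}$, the map $\sigma$ is a morphism on all of $\mathbb R$. Any two points of $\mathcal D$ are equivalent for $\hat{\mathcal F}$, since a power of $\sigma$ moves both pairs into $[-2,2]$.

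The map $\sigma$ has a fixed point $o$, which is unique by part 3 of Lemma 5. Hence $\sigma^jt\to o$ for all $t$. Also $\sigma^{-j}t\to+\infty$ for $t>o$, and $\sigma^{-j}t\to-\infty$ for $t<o$.

*Step 3: extending morphisms.* In this step, morphisms refer to $\hat{\mathcal F}$. Let $\varphi$ be a strictly increasing morphism on $[a,b]$, put $a'=\varphi(a)$, and let $d>b$. For $e>a'$, let $\varphi_e$ be the morphism on $[a,d]$ that sends $a$ to $a'$ and $d$ to $e$. By part 2 of Lemma 5,
$$\varphi_e(b)=\sup\{f(a',e):f(a,d)<b\}=\inf\{f(a',e):f(a,d)>b\},$$
where $f$ ranges over $\hat{\mathcal F}_2$. So $e\mapsto\varphi_e(b)$ is both lower and upper semicontinuous, hence continuous. It tends to $a'$ as $e\downarrow a'$.

It is also unbounded above. Take $f=\hat G_l$, with $l$ so large that $f(a,d)<b$, and let $e_j=\sigma^{-j}(o+1)$. For large $j$,
$$\varphi_{e_j}(b)\ge f(a',e_j)=\sigma^{-j}\bigl(f(\sigma^ja',o+1)\bigr).$$
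The right side tends to $+\infty$, because $f(\sigma^ja',o+1)\to f(o,o+1)>o$.

Thus $\varphi_e(b)=\varphi(b)$ for some $e$. By Lemma 5, $\varphi_e$ extends $\varphi$. The symmetric argument extends $\varphi$ to the left, and repeating both we extend $\varphi$ to a morphism on $\mathbb R$. The same holds for $\varphi^{-1}$. The two extensions are inverse to each other, since both of their compositions fix two points.

The group of strictly increasing bijective morphisms of $\mathbb R$ therefore satisfies the hypothesis of (N). Let $w$ be the homeomorphism that (N) provides. For each member $I$ of $\mathcal F$, the certainty equivalent $J(y)=w(\hat I(w^{-1}y))$ commutes with all increasing affine maps.

*Step 4: the utility.* For $j\ge2$, let $\tau_j$ be the increasing $\mathcal F$-morphism from $[-j,j]$ onto $[-2,2]$. Let $u_j$ be the affine transformation of $w\circ\tau_j$ with $u_j(0)=0$ and $u_j(1)=1$. Then
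$$u_j(I(x))=J(u_j(x))\qquad\text{for }I\in\mathcal F_m,\ x\in[-j,j]^m.$$
The maps $w^{-1}\circ u_j\circ\tau_j^{-1}$ and $w^{-1}\circ u_{j+1}\circ\tau_j^{-1}$ are $\hat{\mathcal F}$-morphisms on $[-2,2]$. They agree at $\tau_j(0)$ and $\tau_j(1)$, so they are equal. Hence $u_{j+1}$ extends $u_j$, and $\mathcal F$ satisfies C-Independence in the resulting scale. ∎

### 4.4 Proof of Theorem 2

#### 4.4.1 Proofs of parts 1, 2 and 3

Let $I$ be ordinal, and call $E$ *winning* if $I(\mathbf 1_E)=1$. Then
$$I(x)=\max_{E\text{ winning}}\ \min_{\omega\in E}x_\omega.\tag{6}$$
To see this, let $t$ be the right side. For a maximizing $E$, the act $x$ dominates the act that pays $t$ on $E$ and $\min x$ elsewhere. The event $\{x>t\}$ is not winning, and $x$ is dominated by the act that pays $\max x$ on that event and $t$ elsewhere. By C-Independence, both of these acts have certainty equivalent $t$.

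In part 1, $\mathcal F_n$ has $n$ members, so its VC dimension is at most $k=\lfloor\log_2n\rfloor$. Label $2^k$ of the states by binary strings, and let $E_i$ be the set of those whose $i$th digit is 1. The pairs $(\mathbf 1_{E_i},1/2)$ are shattered.

In part 2, a linear theory with a member that is not a projection is responsive, and Theorem 1 applies. A theory of minima with a member that is not a projection contains $\min(s,t)$, and hence all minima. There are $2^n-1$ of these, so $VC(\mathcal F_n)\le n-1$. The pairs $(-\mathbf 1_{\{i\}},0)$, $i<n$, are shattered by the minima over events that contain state $n$. For maxima, use the pairs $(0,\mathbf 1_{\{i\}})$.

In part 3, some member $I$ is not a minimum. By (6) it has two distinct minimal winning events $S$ and $T$. For $s,t\in\{0,1\}$, consider the act that pays 1 on $S\cap T$, $s$ on $S\setminus T$, $t$ on $T\setminus S$, and 0 elsewhere. Its value under $I$ is $\max(s,t)$. Dually, a member that is not a maximum yields $\min(s,t)$ after a substitution of $0$, $1$, $s$ and $t$.

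Now consider the acts $(0,1,y)$ with $y\in\{0,1\}^{n-2}$. The first two states supply the constants 0 and 1. So by recursiveness, $\mathcal F_n$ realizes every monotone Boolean function of $y$. We finish with the antichain construction that Basu and Echenique [2018] use for the Choquet model. A monotone function can take arbitrary values on the vectors $y$ with exactly $\lfloor(n-2)/2\rfloor$ ones. The corresponding acts, each paired with $1/2$, are therefore shattered. The upper bound follows from (6), (H) and $VC(\mathcal F_n)\le\log_2|\mathcal F_n|$.

#### 4.4.2 Proof of part 4

Suppose that some member of $\mathcal F$ is not ordinal, and that $\mathcal F_n$ is learnable. Then $\mathcal F_3$ is learnable too. We must show that every member of $\mathcal F$ is linear.

Choose $I$ and $E$ with $\lambda=I(\mathbf 1_E)\in(0,1)$. Let $N(s,t)$ be the value under $I$ of the act that pays $s$ on $E$ and $t$ elsewhere. Then $N\in\mathcal F_2$, and $N(s,t)=\lambda s+(1-\lambda)t$ whenever $s\ge t$.

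Let $\Phi$ be the uniform closure of the set of functions $c\mapsto f(0,1,c)$ on $[0,1]$, with $f\in\mathcal F_3$. Its members take values in $[0,1]$, and it contains $0$, $1$ and the identity. It is closed under pointwise application of the members of $\mathcal F$. It follows that $\Phi$ is also closed under composition.

If $\psi\le\varphi$ belong to $\Phi$, then the segment between them is totally ordered, so $N$ averages any two of its points when the larger is placed first. By the gap argument, the segment lies in $\Phi$. This has two consequences. First, $\Phi$ contains $\alpha\varphi+\beta$ whenever $\varphi\in\Phi$, $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Second, by induction, $\Phi$ contains the convex hull of each of its finite increasing chains.

Given $\varphi_1,\dots,\varphi_k\in\Phi$, consider the chain
$$0\le\frac{\varphi_1}k\le\frac{\varphi_2+1}k\le\dots\le\frac{\varphi_k+k-1}k\le1.$$
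Its convex hull lies in $\Phi$, and has nonempty interior in $W=\operatorname{span}\{1,\varphi_1,\dots,\varphi_k\}$. Let $d=\dim W$, and choose points $c_1,\dots,c_d$ at which evaluation is a bijection from $W$ to $\mathbb R^d$. The acts $(0,1,c_i)$ are then free, so $d\le VC(\mathcal F_3)$ by (2).

Hence the span of $\Phi$ is finite-dimensional. Since $\Phi$ contains the increasing affine maps of $[0,1]$ into itself and is closed under composition, Lemma 10 shows that $\Phi$ consists of polynomials. Their degrees are bounded. The iterates of a polynomial of degree at least two have unbounded degrees, so every member of $\Phi$ is affine.

Let $I$ now be any member of $\mathcal F$. Substituting the identity for one argument, and constants in $[0,1]$ for the others, gives a member of $\Phi$. So $I$ is affine in each argument separately on the unit cube, and by C-Independence it is so everywhere. It is therefore a polynomial. Since $|I(x)|\le\max_\omega|x_\omega|$, it is linear. ∎

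### 4.5 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* By Theorem 2, it suffices to show that an ordinal max-min preference $I$ is a minimum. Otherwise it has two distinct minimal winning events $S$ and $T$. Then $S\cap T$ is not winning, and (6) gives $I\bigl((\mathbf 1_S+\mathbf 1_T)/2\bigr)=1/2$. Since $I(\mathbf 1_S)=I(\mathbf 1_T)=1$, this contradicts the concavity of $I$. ∎

*Proof of Proposition 4.* Suppose that the model is learnable. For $L>0$, let $\Phi_L$ be the set of functions $c\mapsto f(-L,L,c)$ on $[-L,L]$, with $f$ in the model. This set is convex. As in Section 4.4.2, a convex subset of dimension $d$ yields $d$ free acts. So $\Phi_L$ spans a finite-dimensional space.

Every nondecreasing affine map of $[-L,L]$ into itself has the form $c\mapsto p\cdot(-L,L,c)$ for a probability vector $p$. Precomposition with such a map can be absorbed into the vectors $p^{s,j}$, so it preserves $\Phi_L$. By Lemma 10, $\Phi_L$ consists of polynomials.

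Fix $y\in\mathbb R^m$ and a coordinate $\omega$. The function $c\mapsto I\bigl(y+\tfrac c2\mathbf 1_{\{\omega\}}\bigr)$ belongs to $\Phi_L$ for all large $L$, so it is a polynomial on $\mathbb R$. It grows at most linearly, so it is affine. Thus $I$ is affine in each argument separately. As at the end of Section 4.4.2, $I$ is linear, a contradiction. ∎
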